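# A Short Proof of the Pointwise Feasibility Criterion for Gaussian Process-based Safety-Critical Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the derivative of a Control Barrier Function (CBF) is learned by control-affine Gaussian Process (GP) regression, safety is imposed through a second-order cone constraint, which may have no solution. Castañeda, Choi, Zhang, Tomlin and Sreenath determined exactly when it has one, for unrestricted inputs and a positive definite posterior covariance. In this paper, we give a shorter proof of their theorem under the same assumptions. Their elliptic and parabolic cases become a single case, in which feasibility is decided by one explicit input. The proof uses orthogonal projection and the Cauchy–Schwarz and triangle inequalities, and needs neither Schur complements nor the geometry of conic sections.

## I. Introduction

### A. Motivation

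A safety controller built on a learned model has to allow for the error of that model. The GP-CBF-CLF-SOCP of Castañeda et al. [1] does so by requiring the predicted safety margin to be at least a multiple of its standard deviation. Both quantities depend on the input, so acting more strongly can add more uncertainty than safety. The main theorem of [1] tells us at which states an acceptable input exists.

That theorem has three cases, and its proof gives a separate argument for each. The proof squares the constraint and applies the Schur complement criterion three times. It then establishes infeasibility by locating a hyperplane relative to the two sheets of a hyperboloid and their asymptotic cone. Most of this work disappears if the constraint is left unsquared.

### B. Related Work

The sufficient condition of [1] underlies the online learning method of [2], and the full theorem is applied to distributionally robust control in [3]. Aali and Liu [4] carry the squaring and Schur complement arguments over to high-order CBFs. Mestres and Cortés [5] give sufficient conditions for the compatibility of two cone constraints, as well as a universal formula for a single one. We know of no earlier proof of the full theorem that is simpler than the one in [1].

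The ingredients of our proof are known. The least-squares input $u_0$, the scalar $p$, and the use of a large input in the hyperbolic case come from [1]. Centering a cone constraint at its least-squares point also appears in Jibrin and Swift [6]. Our explicit input is the counterpart of Roy's safety-first portfolio [7], also called the tangency portfolio, which maximizes a ratio of mean to standard deviation. Merton [8] showed that its existence depends on the sign of the expected excess return of the minimum-variance portfolio; see also [9]. Identity (7) below is the analogue of that observation.

### C. Contributions

We prove [1, Thm. 2] in full, including its boundary cases. As in [1], the input ranges over $\mathbb R^m$ and the posterior covariance is positive definite. No result from the works above is used.

The main simplification is a common treatment of the elliptic and parabolic cases. For both, two chains of inequalities give necessity, and the substitution of one input gives sufficiency. A one-line identity then recovers the form in which [1] states the elliptic condition.

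## II. Background

### A. The Safety Controller

Consider a system $\dot x=f(x)+g(x)u$ with input $u\in\mathbb R^m$, a Control Lyapunov Function (CLF) $V$, and a CBF $B$. A nominal model provides estimates $\tilde{\dot V}$ and $\tilde{\dot B}$ of their derivatives. GP regression predicts the errors of these estimates, with means $\mu_V,\mu_B$ and standard deviations $\sigma_V,\sigma_B$. At each state, the controller of [1] solves the following Second-Order Cone Program (SOCP).

**GP-CBF-CLF-SOCP:**

$$
\begin{aligned}
\min_{(u,\xi)\in\mathbb R^{m+1}}\quad&\|u\|^2+\rho\,\xi^2\\
\text{s.t.}\quad&\tilde{\dot V}(x,u)+\mu_V(x,u)+\beta\sigma_V(x,u)+\lambda V(x)\le \xi,\\
&\tilde{\dot B}(x,u)+\mu_B(x,u)-\beta\sigma_B(x,u)+\gamma(B(x))\ge0.
\end{aligned}
\tag{1}
$$

Here $\rho,\lambda,\beta>0$ are constants, $\gamma$ is an extended class $\mathcal K_\infty$ function, and $\|\cdot\|$ is the Euclidean norm.

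### B. The Cone Constraint

We fix the state $x$ and drop it from the notation. With the kernel used in [1],

$$
\tilde{\dot B}+\mu_B+\gamma(B)=wu+v,\qquad
\sigma_B^2=[1\;\;u^T]\,C_B\begin{bmatrix}1\\u\end{bmatrix},
$$

where $v\in\mathbb R$, $w\in\mathbb R^{1\times m}$, and $C_B$ is the posterior covariance matrix. As in [1], we take $C_B$ to be positive definite throughout.

Write $\beta C_B^{1/2}=[r\;\;Q]$, with $r\in\mathbb R^{m+1}$ and $Q\in\mathbb R^{(m+1)\times m}$. This matrix is invertible, so $Q^TQ$ is invertible and $Qu+r\ne0$ for every $u$.

The first constraint in (1) can always be met by increasing $\xi$. Therefore (1) is feasible exactly when some $u\in\mathbb R^m$ satisfies

$$
\|Qu+r\|\le wu+v. \tag{2}
$$

The criterion of [1] involves the inequality

$$
[v\;\;w]\,C_B^{-1}\begin{bmatrix}v\\w^T\end{bmatrix}\ge\beta^2 \tag{3}
$$

and the smallest eigenvalue $\lambda_\dagger$ of $F:=Q^TQ-w^Tw$. For every $e\in\mathbb R^m$,

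$$
e^TFe=\|Qe\|^2-(we)^2. \tag{4}
$$

## III. Analysis of Pointwise Feasibility

We first express both sides of (2) through the same vector. Let $a\in\mathbb R^{m+1}$ be the solution of $a^T[r\;\;Q]=[v\;\;w]$, that is, $a=\beta^{-1}C_B^{-1/2}[v\;\;w]^T$. Then (3) says that $\|a\|\ge1$, and (2) says that

$$
\|z\|\le a^Tz,\qquad\text{where } z=Qu+r. \tag{5}
$$

This suggests choosing $u$ so that $z$ points along $a$. To see when that is possible, expand $a$ in the columns of $[r\;\;Q]$:

$$
a=sr+Qd,\qquad s\in\mathbb R,\quad d\in\mathbb R^m. \tag{6}
$$

The sign of $s$ can be read from the least-squares input. Set

$$
u_0:=-(Q^TQ)^{-1}Q^Tr,\qquad z_0:=Qu_0+r,\qquad p:=wu_0+v.
$$

Since $Q^Tz_0=0$, we have

$$
p=a^Tz_0=s\,r^Tz_0=s\|z_0\|^2. \tag{7}
$$

As $z_0\neq0$, the numbers $p$ and $s$ have the same sign.

### A. Necessary Condition

**Lemma 1** (Necessary condition). *If (2) has a solution, then (3) holds. If in addition $\lambda_\dagger\ge0$, then $p>0$.*

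*Proof.* Let $u$ be a solution and let $z=Qu+r$. By (5) and the Cauchy–Schwarz inequality,

$$
0<\|z\|\le a^Tz\le\|a\|\,\|z\|.
$$

Hence $\|a\|\ge1$, which is (3).

Now suppose that $\lambda_\dagger\ge0$, and put $e=u-u_0$. Then

$$
we\le\|Qe\|<\|Qe+z_0\|\le we+p.
$$

The first inequality follows from (4). The second holds because $z_0$ is nonzero and orthogonal to $Qe$. The third is (2). Hence $p>0$. ∎

### B. Sufficient Condition

**Lemma 2** (Sufficient condition).

*(i) If $\lambda_\dagger<0$, then (2) has a solution.*

*(ii) If (3) holds and $p>0$, then $u_\star:=d/s$ is a solution of (2).*

*Proof.* (i) By (4), some $e$ satisfies $|we|>\|Qe\|$. Replacing $e$ by $-e$ if necessary, we have $we>\|Qe\|$. For all large $t>0$,

$$
\|Q(te)+r\|\le t\|Qe\|+\|r\|\le w(te)+v.
$$

(ii) By (7), $s>0$. By (6), $z=Qu_\star+r=a/s$ is a positive multiple of $a$. Therefore $a^Tz=\|a\|\,\|z\|\ge\|z\|$, which is (5). ∎

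**Remark 1.** When $p>0$, the input $u_\star$ attains equality in the Cauchy–Schwarz inequality. It therefore maximizes $(wu+v)/\sigma_B=\beta\,a^Tz/\|z\|$, the predicted margin measured in standard deviations. To compute it, solve $C_By=[v\;\;w]^T$ and rescale $y$ to the form $[1\;\;u_\star^T]^T$. In particular, $u_\star$ does not depend on $\beta$.

### C. Necessary and Sufficient Condition

The two lemmas already decide feasibility: (1) is feasible if and only if either $\lambda_\dagger<0$, or (3) holds and $p>0$. We now state the criterion in its original form.

**Theorem 1** (Castañeda et al. [1, Thm. 2]). *Let $\beta>0$, let $C_B$ be positive definite at the state $x$, and let the input range over $\mathbb R^m$. Then (1) is feasible at $x$ exactly when (3) holds together with one of the following:*

1. $\lambda_\dagger<0$;
2. $\lambda_\dagger>0$ *and* $\;v-wF^{-1}(Q^Tr-w^Tv)\ge0$;
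3. $\lambda_\dagger=0$ *and* $\;v-w(Q^TQ)^{-1}Q^Tr>0$.

*Proof.* See the Appendix. ∎

In [1], the last factor in Case 3 is printed as $r^T$; the dimensions require $r$. The three cases are called hyperbolic, elliptic and parabolic there, after the shape of the feasible set.

## IV. Numerical Examples

Take $m=1$, $\beta=1$ and $C_B=I$, so that (2) reads $\sqrt{1+u^2}\le wu+v$. Then $a=[v\;\;w]^T$, $p=v$ and $\lambda_\dagger=1-w^2$, and $u_\star=w/v$ when $v>0$. Condition (3) holds in every row below.

| $(v,w)$ | $\lambda_\dagger$ | Outcome |
|---|---|---|
| $(-1,\,2)$ | $-3$ | Feasible by Lemma 2(i), for example at $u=2$ |
| $(4/5,\,3/5)$ | $16/25$ | Feasible at $u_\star=3/4$, with equality in (2) |
| $(-4/5,\,3/5)$ | $16/25$ | Infeasible by Lemma 1, since $p<0$ |
| $(1/2,\,1)$ | $0$ | Feasible at $u_\star=2$ |
| $(0,\,1)$ | $0$ | Infeasible by Lemma 1, since $p=0$ |

The second and fourth rows use the same formula in an elliptic and a parabolic instance. The last row shows why the inequality in Case 3 is strict: the violation $\sqrt{1+u^2}-u$ can be made arbitrarily small, but never zero.

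## V. Conclusion

We gave a short proof of the feasibility criterion for the GP-CBF-CLF-SOCP with unrestricted inputs and a positive definite covariance. If the predicted margin grows faster than the uncertainty term along some direction, a large input in that direction is feasible. Otherwise, the program is feasible exactly when the ratio of margin to standard deviation attains a maximum of at least $\beta$, and the maximizing input is found from one linear system.

## Appendix

**Proof of Theorem 1.** By Lemma 1, (3) is necessary, so we assume it from now on. If $\lambda_\dagger<0$, the program is feasible by Lemma 2(i). If $\lambda_\dagger\ge0$, Lemmas 1 and 2(ii) show that it is feasible if and only if $p>0$. The expression in Case 3 is $p$ by definition, so Cases 1 and 3 are settled.

It remains to show that, when $F\succ0$, the inequality in Case 2 is equivalent to $p>0$. From $Q^Tr=-Q^TQu_0$ and $v=p-wu_0$ we get $Q^Tr-w^Tv=-Fu_0-p\,w^T$. Thus

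$$
v-wF^{-1}(Q^Tr-w^Tv)=p\,\bigl(1+wF^{-1}w^T\bigr).
$$

The last factor is positive, so the inequality in Case 2 says that $p\ge0$.

Finally, $p=0$ cannot occur. By (6) and (7), it would give $a=Qd$, and hence $wd=a^TQd=\|a\|^2$. Since $\|a\|\ge1$, we would have $d\ne0$ and, by (4),

$$
d^TFd=\|a\|^2-\|a\|^4\le0,
$$

contradicting $F\succ0$. ∎
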